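# A Short Proof of the Generalization Bound in Visual Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual reinforcement learning (RL) agent is often trained on clean images and tested on images with distractors. Lyu, Wan, Li, and Lu (2024) bound the resulting generalization gap in terms of the environment shift, the representation distance, and a sampling error of order $\sqrt{m/n}$, for $m$ policy parameters and $n$ episodes. We prove their main theorem from two short lemmas, with the same shift terms, explicit constants, and no extra logarithm. The first lemma is a scalar recursion. The second bounds the largest sampling error over the policy class by a constant plus one scalar martingale. The proof is self-contained and uses no symmetrization, Rademacher complexity, covering numbers, or bounded-differences inequality.

## 1. Introduction

Visual RL agents act on images, so a change of color or background can alter their behavior even when the task stays the same. It is natural to ask how far the return at deployment can be from the return seen in training.

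Lyu et al. (2024) answer this question for reparameterizable environments with Lipschitz dynamics, rewards, policies, and encoders. Their main result, Theorem 4, shows how the gap depends on the distance between the representations of clean and distracted images. They reach it through eight lemmas and two intermediate theorems. They compare trajectories separately for each kind of shift, invoke a Rademacher generalization bound, and then estimate the Rademacher complexity of the returns.

The main difficulty is the last step, where the sampling error must be controlled over infinitely many policies at the rate $\sqrt{m/n}$. Their Lemma 8 applies a finite-class estimate to a set of return vectors that is in general infinite. The usual repair by a single net costs a logarithmic factor. Chaining or a vector-contraction inequality avoids this loss but adds another theorem to the proof.

We instead go through the episodes once, exchanging each centered return for a Gaussian linear function of the parameter. An exchange costs only the value of that centered return at a parameter chosen without seeing the episode. These costs form a bounded martingale, and the linear function left at the end is bounded by the Cauchy–Schwarz inequality. This gives both sampling terms together. All the trajectory comparisons follow from one recursion.

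## 2. Related Work

**Generalization in reparameterizable RL.** Wang, Zheng, Xiong, and Socher (2019) introduced this style of analysis, including the Lipschitz recursion for trajectories driven by common noise. They obtain the $\sqrt{m/n}$ term by citing empirical process theory. Lyu et al. (2024) add the encoder and the distractor. The model and the theorem below are theirs, and our Lemma 1 merges the recursions of these two papers.

**Contraction inequalities.** The shortest complete proof we know how to assemble from standard tools combines McDiarmid's (1989) inequality, symmetrization, and the vector-contraction inequality of Maurer (2016), which extends an argument of Meir and Zhang (2003). We take from Maurer the idea of replacing Lipschitz functions by random linear functions one at a time. His step compares two maximizers, one for each value of a random sign. Ours uses one maximizer and holds for deterministic functions.

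**Regret and concentration.** Lemma 2 is a regret bound for following the perturbed leader (Hannan, 1957; Kalai & Vempala, 2005), in the random-playout form of Rakhlin, Shamir, and Sridharan (2012). Agarwal, Gonen, and Hazan (2019) and Suggala and Netrapalli (2020) analyze linear perturbations for non-convex Lipschitz losses. Regret of order $\sqrt{mn}$ for such losses, with a matching lower bound, is treated by Hazan (2019, Chapter 14 of the revised arXiv edition). We have not compared our argument with the one given there, and we claim no priority for Lemma 2 as a result in online learning. The passage from regret to a tail bound follows Rakhlin and Sridharan (2017) and Lugosi and Neu (2023). Our contribution is the short, complete proof of the visual RL theorem built from these ideas.

## 3. Preliminaries

**Notation.** States, actions, and representations lie in subsets of Euclidean spaces, and $\|\cdot\|$ is the Euclidean norm. All maps are measurable. The horizon is $T$, the discount factor is $\gamma\in[0,1)$, and the reward is $r(s,a)$.

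**Visual RL setting.** The agent has a given encoder $\phi$ and a policy $\pi(\cdot\,;\theta)$. The parameter ranges over a nonempty set $\Theta\subseteq\{\theta\in\mathbb R^m:\|\theta\|\le K\}$. We abbreviate the action on image $s$ by
$$u_\theta(s)=\pi(\phi(s);\theta).$$
A distractor is a map $f$ from the state space to itself.

**Two elementary facts.** Write $x_+=\max(x,0)$. A standard normal variable $Z$ has $\mathbb EZ_+=1/\kappa$, where $\kappa=\sqrt{2\pi}\approx2.51$. (Everywhere else, $\pi$ denotes the policy.) Hence, for $\ell\ge0$ and $g\sim N(0,\kappa^2\ell^2I_m)$,
$$\mathbb E\langle g,v\rangle_+=\ell\|v\|\qquad\text{for all }v\in\mathbb R^m.\tag{1}$$

We also use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967). If $Y_1,\dots,Y_n$ are martingale differences with $|Y_i|\le c$, then
$$\mathbb P\Big(\sum_{i=1}^nY_i>c\sqrt{2nx}\Big)\le e^{-x}\qquad\text{for all }x>0.\tag{2}$$
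Indeed, convexity bounds the conditional mean of $e^{zY_i}$ by $\cosh(zc)\le e^{z^2c^2/2}$. Thus $\mathbb Ee^{z\sum_iY_i}\le e^{nz^2c^2/2}$, and for $c>0$ Markov's inequality with $z=\sqrt{2x/n}/c$ gives (2).

## 4. Reparameterizable Visual RL

The randomness of an episode is a sequence $\xi=(\xi_0,\dots,\xi_T)$ whose law does not depend on $\theta$. The training environment has an initialization map $\mathcal I$ and a transition map $\mathcal T$. Its trajectory and return are
$$s_0=\mathcal I(\xi_0),\qquad s_{t+1}=\mathcal T(s_t,u_\theta(s_t),\xi_t),\qquad J(\theta,\xi)=\sum_{t=0}^T\gamma^tr(s_t,u_\theta(s_t)).$$
The testing environment has maps $\mathcal I'$ and $\mathcal T'$ and a distractor $f$. Its trajectory and return are
$$s'_0=\mathcal I'(\xi_0),\qquad s'_{t+1}=\mathcal T'(s'_t,u_\theta(s'_t),\xi_t),\qquad J'(\theta,\xi)=\sum_{t=0}^T\gamma^tr\big(s'_t,u_\theta(f(s'_t))\big).$$

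Lyu et al. write these returns as $J(\phi(\tau(\xi;\pi,\mathcal T,\mathcal I)))$ and $J(\phi(f(\tau(\xi;\pi,\mathcal T',\mathcal I'))))$. As in their proofs, the distractor is applied to a trajectory that has already been generated. Section 6 treats the variant in which it also affects the transitions.

Given i.i.d. copies $\xi^{(1)},\dots,\xi^{(n)}$ of $\xi$, the generalization gap is
$$\operatorname{Gap}(\theta)=\Big|\mathbb E_\xi J'(\theta,\xi)-\frac1n\sum_{i=1}^nJ(\theta,\xi^{(i)})\Big|.$$

## 5. Theoretical Analysis of the Generalization Error

We begin with the hypotheses of the original theorem. Each holds uniformly in the remaining arguments.

**Assumption 1.** The transition $\mathcal T(s,a,\xi_t)$ is $L_{t_1}$-Lipschitz in $s$ and $L_{t_2}$-Lipschitz in $a$.

**Assumption 2.** The policy $\pi(z;\theta)$ is $L_{\pi_1}$-Lipschitz in $z$ and $L_{\pi_2}$-Lipschitz in $\theta$. The encoder $\phi$ is $L_\phi$-Lipschitz.

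**Assumption 3.** The reward $r(s,a)$ is $L_{r_1}$-Lipschitz in $s$ and $L_{r_2}$-Lipschitz in $a$, and $|r|\le r_{\max}$.

**Assumption 4.** Pointwise, $\|\mathcal I'-\mathcal I\|\le\epsilon$, $\|\mathcal T'-\mathcal T\|\le\zeta$, and $\|\phi\circ f-\phi\|\le\varrho$.

Set $\nu=L_{t_1}+L_{t_2}L_{\pi_1}L_\phi$ and $\lambda=L_{r_1}+L_{r_2}L_{\pi_1}L_\phi$, and define
$$H=\frac{1-\gamma^{T+1}}{1-\gamma},\qquad C_0=\lambda\sum_{t=0}^T\gamma^t\nu^t,\qquad C_1=\lambda\sum_{t=0}^T\gamma^t\frac{\nu^t-1}{\nu-1},\qquad C_2=L_{r_2}H.$$
When $\nu=1$, the quotient $(\nu^t-1)/(\nu-1)$ means $t$. The first lemma compares the training trajectory with any sequence that approximately follows the same rules.

**Lemma 1 (Return deviation).** *Suppose Assumptions 1–3 hold, and fix $\theta$ and $\xi$. Let states $x_0,\dots,x_T$ and actions $a_0,\dots,a_T$ satisfy, at every step,*
$$\|x_0-\mathcal I(\xi_0)\|\le e_0,\qquad\|x_{t+1}-\mathcal T(x_t,u_\theta(x_t),\xi_t)\|\le e_1,\qquad\|a_t-u_\theta(x_t)\|\le e_2.$$
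*Then*
$$\Big|\sum_{t=0}^T\gamma^tr(x_t,a_t)-J(\theta,\xi)\Big|\le C_0e_0+C_1e_1+C_2e_2.$$

*Proof.* The map $s\mapsto\mathcal T(s,u_\theta(s),\xi_t)$ is $\nu$-Lipschitz. So $d_t=\|x_t-s_t\|$ satisfies $d_0\le e_0$ and $d_{t+1}\le\nu d_t+e_1$, which gives
$$d_t\le\nu^te_0+\frac{\nu^t-1}{\nu-1}e_1.$$
The map $s\mapsto r(s,u_\theta(s))$ is $\lambda$-Lipschitz, so the two rewards at time $t$ differ by at most $\lambda d_t+L_{r_2}e_2$. Multiply by $\gamma^t$ and sum. ∎

We apply the lemma twice. By Assumption 4, the testing states $s'_t$ and actions $u_\theta(f(s'_t))$ satisfy its hypotheses with $(e_0,e_1,e_2)=(\epsilon,\zeta,L_{\pi_1}\varrho)$. Therefore
$$|J'(\theta,\xi)-J(\theta,\xi)|\le C_0\epsilon+C_1\zeta+C_2L_{\pi_1}\varrho.\tag{3}$$
The training states and actions of another parameter $\theta'$ satisfy them with $e_0=0$, $e_2=L_{\pi_2}\|\theta'-\theta\|$, and $e_1=L_{t_2}e_2$. Therefore
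$$|J(\theta',\xi)-J(\theta,\xi)|\le L_J\|\theta'-\theta\|,\qquad L_J=(C_1L_{t_2}+C_2)L_{\pi_2}.\tag{4}$$
This is the same constant $L_J$ as in Lyu et al.

It remains to control the maximum of a sum of Lipschitz functions. The next lemma does so by evaluating each function at a point chosen without knowledge of that function or any later one.

**Lemma 2 (Perturbed leader).** *Suppose $\Theta$ is finite, and let $h_1,\dots,h_n:\Theta\to\mathbb R$ be fixed $\ell$-Lipschitz functions. Let $g_1,\dots,g_n$ be independent $N(0,\kappa^2\ell^2I_m)$ vectors. Let $\theta_i$ be the first maximizer, in a fixed ordering of $\Theta$, of*
$$A_i(\theta)=\sum_{j<i}h_j(\theta)+\sum_{j>i}\langle g_j,\theta\rangle.$$
*Then*
$$\max_{\theta\in\Theta}\sum_{i=1}^nh_i(\theta)\le\kappa\ell K\sqrt{mn}+\sum_{i=1}^n\mathbb E_g\,h_i(\theta_i).$$

*Proof.* Neither $A_i$ nor $\theta_i$ involves $g_i$. For every $\theta\in\Theta$,
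$$\begin{aligned}
A_i(\theta)+h_i(\theta)-h_i(\theta_i)
&\le\mathbb E_{g_i}\big[A_i(\theta)+\langle g_i,\theta-\theta_i\rangle_+\big]\\
&\le\mathbb E_{g_i}\max_{v\in\Theta}\big[A_i(v)+\langle g_i,v-\theta_i\rangle\big]\\
&=\mathbb E_{g_i}\max_{v\in\Theta}\big[A_i(v)+\langle g_i,v\rangle\big].
\end{aligned}\tag{5}$$
The first line is the Lipschitz bound together with (1). For the second, take $v=\theta$ if $\langle g_i,\theta-\theta_i\rangle>0$, and otherwise take $v=\theta_i$ and use $A_i(\theta_i)\ge A_i(\theta)$. The third uses $\mathbb Eg_i=0$.

For $0\le i\le n$, put
$$V_i=\mathbb E_g\max_{\theta\in\Theta}\Big[\sum_{j\le i}h_j(\theta)+\sum_{j>i}\langle g_j,\theta\rangle\Big].$$
Maximizing (5) over $\theta$ and taking expectations gives $V_i\le V_{i-1}+\mathbb E_gh_i(\theta_i)$. Sum over $i$. The claim follows because $V_n=\max_\theta\sum_ih_i(\theta)$ and, by Cauchy–Schwarz,
$$V_0\le K\,\mathbb E\Big\|\sum_jg_j\Big\|\le K\Big(\mathbb E\Big\|\sum_jg_j\Big\|^2\Big)^{1/2}=\kappa\ell K\sqrt{mn}.\qquad∎$$

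We can now prove the generalization bound.

**Theorem 1 (Theorem 4 of Lyu et al., with explicit constants).** *Suppose Assumptions 1–4 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,*
$$\begin{aligned}
\operatorname{Gap}(\theta)\le{}&\lambda\zeta\sum_{t=0}^T\gamma^t\frac{\nu^t-1}{\nu-1}+\lambda\epsilon\sum_{t=0}^T\gamma^t\nu^t+\frac{L_{r_2}L_{\pi_1}\varrho}{1-\gamma}(1-\gamma^{T+1})\\
&+2\kappa L_JK\sqrt{\frac mn}+Hr_{\max}\sqrt{\frac{8\log(2/\delta)}n}.
\end{aligned}$$

*Proof.* Let $h_i(\theta)=J(\theta,\xi^{(i)})-\mathbb E_\xi J(\theta,\xi)$. These functions are independent, centered, and bounded in absolute value by $c=2Hr_{\max}$. By (4), they are $2L_J$-Lipschitz. By (3), $\operatorname{Gap}(\theta)$ is at most the first three terms of the bound plus $\frac1n|\sum_ih_i(\theta)|$. It therefore suffices to prove
$$\mathbb P\Big(\sup_{\theta\in\Theta}\sum_{i=1}^nh_i(\theta)>2\kappa L_JK\sqrt{mn}+c\sqrt{2n\log(2/\delta)}\Big)\le\frac\delta2\tag{6}$$
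and the same statement for $-h_i$, whose proof is identical.

Suppose first that $\Theta$ is finite. For each realization of the sample, Lemma 2 gives
$$\max_\theta\sum_ih_i(\theta)\le2\kappa L_JK\sqrt{mn}+\sum_iY_i,\qquad Y_i=\sum_{\theta\in\Theta}\mathbb P_g(\theta_i=\theta)\,h_i(\theta).$$
The weights $\mathbb P_g(\theta_i=\theta)$ sum to one and depend only on $\xi^{(1)},\dots,\xi^{(i-1)}$. Given those episodes, each $h_i(\theta)$ has mean zero. So the $Y_i$ are martingale differences with $|Y_i|\le c$, and (2) gives (6).

For general $\Theta$, choose increasing finite subsets whose union is dense in $\Theta$. By continuity of the $h_i$, the event in (6) is the increasing union of the corresponding events for these subsets. Each has probability at most $\delta/2$, so the union does too. ∎

**Remark.** Lyu et al. write the last two terms as $\mathcal O(L_JK\sqrt{m/n})$ and $\mathcal O(r_{\max}\sqrt{\log(1/\delta)/n})$. Theorem 1 gives the first with the absolute constant $2\kappa<5.02$. For $\delta\le1/2$, it gives the second with the constant $4H\le4/(1-\gamma)$.

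Any valid reading of that second term must allow the factor $H$ and keep $\delta$ away from $1$. To see this, take the state space $[-1,1]$, a uniform initial state in $\{-1,1\}$, the transition $\mathcal T(s,a,\xi_t)=s$, and the reward $r(s,a)=r_{\max}s$, with no shift or distractor. Then $L_J=0$ and the first four terms vanish, while for $n=1$ the gap always equals $Hr_{\max}$.

## 6. Discussions

In this section, we compare the proof with the standard route and record two extensions that need only a change in (3).

**What has been simplified?** The contraction route has three separate probabilistic steps:

1. McDiarmid's inequality passes from the supremum to its mean.
2. Symmetrization introduces a second sample and random signs.
3. Vector contraction replaces the signed returns by linear functions.

Inequality (5) makes the replacement directly. It needs no signs, which removes the second step. It holds for each realization of the sample, which removes the first. What remains is the scalar martingale bound (2), of the kind that already underlies McDiarmid's inequality. On the deterministic side, Lemma 1 replaces the separate comparisons for the initial state, the transition, the distractor, and the parameter. It uses no Lipschitz property of $\mathcal T'$.

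**What if the testing reward is different?** Suppose $J'$ is computed with a reward $r'$ satisfying $|r'-r|\le\epsilon_r$. This changes $J'$ by at most $H\epsilon_r$, so (3) and Theorem 1 hold with $H\epsilon_r$ added. This recovers Theorem 5 of Lyu et al.

**What if the distracted actions drive the dynamics?** Suppose instead that
$$s'_{t+1}=\mathcal T'\big(s'_t,u_\theta(f(s'_t)),\xi_t\big).$$
Lemma 1 then applies with $e_1=\zeta+L_{t_2}L_{\pi_1}\varrho$ and the same $e_0$ and $e_2$. Hence Theorem 1 holds with $C_1L_{t_2}L_{\pi_1}\varrho$ added.

This extra term cannot be dropped. Take real states and actions, $T=1$, $\gamma>0$, and
$$\mathcal I=\mathcal I'=0,\qquad\mathcal T(s,a,\xi_t)=\mathcal T'(s,a,\xi_t)=a,\qquad r(s,a)=\min(|s|,1),$$
$$\phi(s)=s,\qquad\pi(z;\theta)=z,\qquad f(s)=s+1.$$
The training return is $0$ and the testing return is $\gamma$, which equals the extra term. Since $\epsilon=\zeta=L_{r_2}=L_J=0$, the bound without that term tends to zero as $n$ grows. The convention of Section 4 is thus needed for the original bound.

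## 7. Conclusions and Limitations

The generalization bound of Lyu et al. follows from one trajectory recursion, one telescoping inequality, and the Azuma–Hoeffding inequality. The proof covers infinite policy classes and keeps every term of the original bound.

It inherits the limitations of the theorem: the environment must be reparameterizable and Lipschitz, and the constants can grow exponentially with the horizon when $\gamma\nu>1$. In addition, the numerical constants in our two sampling terms are twice those given by the longer contraction route.
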